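# What does model robustness cost in open-cohort stepped wedge trials?

Claude

*Autonomous unpublished manuscript*

**Summary.** Wang, Wang and Li (2024) proved that three linear mixed models give valid inference in stepped wedge trials, including open-cohort trials, when the treatment effect structure is correct. None of the three uses the fact that a participant can be measured repeatedly. We determine how far this result can be improved under the same assumptions. First, consider working covariances with a cluster component and a participant component, ranging over a compact set. Such a model is robust if and only if the participant component carries no correlation across periods. Second, for a constant treatment effect, no covariates and $n$ observations in every cluster-period, we find the smallest asymptotic variance that a robust procedure can have when the mixed model is in fact correct. Third, we evaluate this bound for the block exchangeable model with equal allocation, holding $n$ and the variance components fixed. As the number of periods $J$ grows, its worst case over enrollment schemes is asymptotic to $\pi^2\omega^2/(3n\log^2J)$, where $\omega^2>0$ is the participant variance. Robustness can then require order $J/\log^2J$ times as many clusters as the mixed model, and this order is sharp.

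**Key words:** Block exchangeable correlation; Efficiency bound; Model misspecification; Open cohort.

## 1. Introduction

In a stepped wedge cluster randomized trial (SW-CRT), clusters cross from control to treatment at randomly assigned times (Hussey and Hughes, 2007). Many such trials follow an open cohort: participants enter, contribute one or more outcomes, and leave. The usual model for these data includes a participant random effect, which gives the block exchangeable correlation structure (Girling and Hemming, 2016; Hooper et al., 2016; Kasza et al., 2020). The purpose is to gain precision from comparisons within a participant.

Wang, Wang and Li (2024), hereafter WWL, defined marginal estimands for SW-CRTs under assumptions that cover cross-sectional, closed-cohort and open-cohort enrollment. They showed that linear mixed models with independence, exchangeable or nested exchangeable correlation are *model-robust*, meaning that only the treatment effect structure has to be correct. They left other correlation structures open, and examined exponential decay (Kasza et al., 2019) by simulation. We ask which further structures are robust, and whether some other robust method can match the precision of those that are not.

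Precision weighting is known to change the estimand when cluster size is informative (Kahan et al., 2023), and Fang et al. (2025) address this in SW-CRTs by standardization. The closest work is Lyu and Wang (2026). They allow weights that depend on participant identifiers, observe that correlation weighting can change the estimand, and prevent this by assuming that population size does not modify the treatment effect. Their optimality results hold within their class of estimators. They also discuss an efficient score obtained by Xia et al. (2025) for unadjusted analyses. Our negative results concern trials with equal sample sizes in all cluster-periods, and our lower bounds apply to every estimator and test.

We make three contributions. Theorem 1 identifies the robust working covariances among those with a cluster and a participant component. Theorem 2 gives an attainable efficiency bound for a constant effect, with equal sample sizes and no covariates. Theorem 3, the main result, gives the worst case of this bound under block exchangeability and equal allocation, with its exact leading constant as $J\to\infty$. The information available to a robust analysis can grow as slowly as $\log^2J$ while that of the mixed model grows as $J$.

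## 2. Notation and assumptions

We use the framework of WWL. There are $I$ clusters and $J\ge2$ periods. Cluster $i$ has a source population of bounded size $N_i$, which need not be observed, and it starts treatment in period $Z_i\in\{1,\dots,J\}$. The indicator $S_{ijk}$ records whether individual $k$ is measured in period $j$, and $n_{ij}=\sum_kS_{ijk}$. Individual $k$ has baseline covariates $X_{ik}$. The outcome is $Y_{ijk}(z)$ if $Z_i=z\le j$, and $Y_{ijk}(0)$ if $Z_i>j$.

**A1.** (*Super-population sampling*) Clusters are independent and identically distributed, with finite second moments. Given $N_i$, every member of a cluster has the same marginal law of covariates and potential outcomes.

**A2.** (*Staggered randomization*) The start time $Z_i$ is independent of population size, enrollment, covariates and potential outcomes, and $\pi_z=P(Z_i=z)>0$ for every $z$.

**A3.** (*Non-informative enrollment*) Given $N_i$, enrollment is independent of covariates and potential outcomes. The sizes $(n_{i1},\dots,n_{iJ})$ are independent of $N_i$.

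The estimands are $\Delta_j(d)=E\{Y_{ijk}(j-d+1)-Y_{ijk}(0)\}$, where $d$ is the exposure time. WWL consider constant, duration-specific, period-specific and saturated structures for these quantities, and drop period $J$ for the last two. Except in Theorem 1(a), we assume the constant structure $\Delta_j(d)\equiv\Delta$.

We omit the index $i$ when possible. Let $Y$ be the vector of observed outcomes in a cluster, and let $F$ be its matrix of period indicators. The *pattern* $s$ records the period of each observation and which observations belong to the same participant. Write
$$A(z)=(1\{z\le j\})_{j=1}^J,\qquad \tilde A(z)=A(z)-E\{A(Z)\}.$$

## 3. Which linear mixed models are model-robust?

Consider a working model with period effects, treatment effects and linear covariate terms. Its random part is the sum of a cluster vector with law $N(0,\Gamma)$ and independent participant vectors with law $N(0,\Lambda)$. Both are indexed by period, and the latter includes the residual error. The working covariance of $Y$ and the information about its period means are
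$$\Sigma_s=F\Gamma F^\top+\Lambda_s,\qquad K_s=F^\top\Sigma_s^{-1}F.\tag{1}$$
Here $\Lambda_s$ has one block per participant, namely $\Lambda$ restricted to that participant's visits. The pair $(\Gamma,\Lambda)$ ranges over a compact set $\mathcal K$, and all parameters are estimated by maximum likelihood. Regularity conditions R1–R3 are listed in the Supplementary Material.

**Theorem 1.** *Assume R1.*

*(a) Suppose that every $\Lambda$ in $\mathcal K$ is diagonal. Under A1–A3, R2 and any of the four treatment effect structures, correctly specified, the treatment effect estimator is consistent. If R3 also holds, it is asymptotically normal and its cluster-robust sandwich variance estimator is consistent.*

*(b) Suppose that some $\Lambda$ in $\mathcal K$ is not diagonal. For every $n\ge2$, there is a distribution satisfying A1–A3, with a constant effect and no covariates, under which the estimator of $\Delta$ is inconsistent. Enrollment in this distribution consists of independent simple random samples of size $n$, one in each period.*

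Part (a) is a short extension of the argument of WWL. It covers exponential decay, where $\Gamma_{jl}=\tau^2r^{|j-l|}$ and $\Lambda=\sigma^2\mathbf I$, as well as unstructured $\Gamma$. Part (b) excludes block exchangeable and proportional decay models (Li, 2020).

The failure has a simple cause. Assumption A3 makes the sample sizes uninformative, but it does not do the same for the overlap between samples. Small populations produce more repeated measurements, so a participant random effect makes the weight of a cluster depend on its population size.

## 4. An efficiency bound for model-robust inference

Theorem 1 leaves open whether a different estimator could be both robust and as precise as the mixed model. From now on, $n_{ij}=n$ and there are no covariates, so a cluster supplies $(Z,s,Y)$. An *enrollment scheme* is a distribution $p$ on the finite set of patterns. Let $\mathcal M(p)$ contain all distributions that satisfy A1–A3, have a constant effect and have pattern distribution $p$.

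Fix a positive semidefinite $\Gamma$ and a positive definite $\Lambda$. We call the mixed model *correct* if
$$Y\mid Z,s\ \sim\ N\big(F\{\mu+A(Z)\Delta\},\,\Sigma_s\big).\tag{2}$$
All asymptotic variances refer to $\sqrt I(\hat\Delta-\Delta)$ as $I\to\infty$. Under (2), the mixed model has asymptotic variance
$$V_{\rm LMM}(p)=1/E\{\tilde A(Z)^\top K_s\tilde A(Z)\}.$$

Let $w(z,s)\in\mathbb R^{nJ}$ be weights on the observations, with period totals $W(z,s)=F^\top w(z,s)$. Call them *admissible* if, over the patterns in the support of $p$:

- (i) $\sum_z\pi_zW(z,s)=0$ for each $s$;
- (ii) $W_j(z,s)$ does not depend on $s$ when $j\ge z$;
- (iii) $\sum_z\pi_z\sum_{j\ge z}W_j(z,s)=1$.

Thus the total weight on a treated cluster-period cannot adapt to the pattern. Define
$$V^*(p)=\min_{w\ \rm admissible}E\{w(Z,s)^\top\Sigma_s\,w(Z,s)\}.\tag{3}$$

Let $\hat w$ solve (3) with the empirical pattern frequencies and covariance estimates $\hat\Sigma_s$. Starting from the ordinary least squares estimates $(\tilde\mu,\tilde\Delta)$, put
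$$\hat\Delta^*=\tilde\Delta+\frac1I\sum_i\hat\psi_i,\qquad \hat\psi_i=\hat w(Z_i,s_i)^\top\big[Y_i-F\{\tilde\mu+A(Z_i)\tilde\Delta\}\big].\tag{4}$$

**Theorem 2.** *In the setting of this section, the following hold.*

*(a) There is a family $P_t\in\mathcal M(p)$, $t\in\mathbb R$, with effect $\Delta+t$, such that $P_0$ satisfies (2) and, for every $I$, every $\delta>0$ and every estimator,*
$$\sup_{|t|\le\delta}E_t(\hat\Delta-\Delta-t)^2\ \ge\ \Big\{\frac{I}{V^*(p)}+\frac{\pi^2}{\delta^2}\Big\}^{-1}.$$

*(b) Let $Q_I$ be the correct mixed model with $\Delta=\lambda/\sqrt I$, where $\lambda>0$. There are $Q_I^0\in\mathcal M(p)$ with $\Delta=0$ such that any test with asymptotic level $\ell\in(0,1)$ under $Q_I^0$ has asymptotic power under $Q_I$ at most $\Phi\{\lambda/\sqrt{V^*(p)}+\Phi^{-1}(\ell)\}$.*

*(c) Consider any distribution in $\mathcal M(p)$ under which the $\hat\Sigma_s$ converge in probability to fixed positive definite matrices. Then $\hat\Delta^*$ is consistent and asymptotically normal, and $I^{-1}\sum_i\hat\psi_i^2$ consistently estimates its asymptotic variance. If (2) holds and the $\hat\Sigma_s$ are consistent, that variance is $V^*(p)$, and the one-sided Wald test attains the bound in (b).*

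*(d) $V^*(p)\ge V_{\rm LMM}(p)$, with equality if and only if the matrices $K_s$ in the support of $p$ agree outside their $(J,J)$ entry.*

Part (b) shows that the loss occurs at the correct mixed model itself, where everyone has the same treatment effect. The ratio $V^*/V_{\rm LMM}$ is the factor by which the number of clusters must increase to keep the same local power. By part (d), nothing is lost if all clusters share one pattern. The cost comes from differences in turnover between clusters.

## 5. The cost of model robustness in long trials

We now take the block exchangeable model
$$Y_{ijk}=\mu_j+\Delta\,1\{Z_i\le j\}+\alpha_i+\gamma_{ij}+\xi_{ik}+\varepsilon_{ijk}.\tag{5}$$
The four random terms are independent and normal, with variances $\tau^2,\kappa^2,\omega^2,\sigma^2$, respectively.

**Theorem 3.** *Consider model (5) with $n_{ij}=n$ and $\pi_z=1/J$. Fix $n\ge1$, $\tau^2,\kappa^2\ge0$ and $\omega^2,\sigma^2>0$, and let $J\to\infty$. Suprema are over all enrollment schemes, and implied constants depend only on the fixed quantities.*

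*(a) The worst-case efficiency bound satisfies*
$$\sup_pV^*(p)=\Big\{\frac{\pi^2}{3}+o(1)\Big\}\frac{\omega^2}{n\log^2J}.$$

*(b) The worst-case cost of robustness satisfies*
$$\sup_p\frac{V^*(p)}{V_{\rm LMM}(p)}\asymp\frac{J}{\log^2J}.$$

*(c) For even $J$, the independence, exchangeable and nested exchangeable estimators each have worst-case asymptotic variance of order one, whatever the limits of their fitted variance components.*

Parts (a) and (c) show that the worst-case variance of the estimators in WWL can be reduced by a factor of order $\log^2J$, and by no more, while retaining robustness. The leading constant involves no variance component except the participant variance. The lower bound in (a) holds for every allocation $(\pi_z)$, and it uses only schemes in which each participant has one uninterrupted stay. The upper bound is reached by giving exposure time $d$ a weight proportional to $1/d$ over a wide range of $d$.

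**Remark 1.** A simple example explains the rate. Let $J=2^L$. Each cluster replaces its cohort every $2^l$ periods, with $l$ uniform on $\{0,\dots,L\}$. Its source population is the $nJ/2^l$ people who pass through it, so $N_i$ is observed.

The treated periods $\{z,\dots,J\}$ split into dyadic blocks of distinct lengths. In clusters of type $l$, add an effect $(L+1)t$ on the block of length $2^l$, if there is one. Every treated period then gains an average effect of exactly $t$. Within a cluster, however, the change only shifts the random effects of one cohort. The Fisher information for $t$ is therefore at most $n(L+1)^2/\omega^2$, and Lemma 3 below gives
$$V^*\ge\frac{\omega^2}{n(L+1)^2}.$$
The same dyadic decomposition is used in continual counting (Chan, Shi and Song, 2011).

## 6. A two-period example

The cost can be appreciable in a short trial. For $J=2$, conditions (i) and (ii) force all period totals to be free of $s$. Given $W$, the minimum of $w^\top\Sigma_sw$ is $W^\top K_s^{-1}W$. It follows that
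$$\frac{V^*}{V_{\rm LMM}}=\frac{(EK_s)_{11}}{\{(EK_s^{-1})^{-1}\}_{11}}.$$

Suppose that half of the clusters keep their cohort and half replace it. In (5), take $\kappa^2=0$ and let $\tau^2\to\infty$, so that only the change between periods is informative. This change has variance $2\sigma^2/n$ in the first group and $2(\sigma^2+\omega^2)/n$ in the second. With $\rho=\omega^2/(\omega^2+\sigma^2)$,
$$\frac{V^*}{V_{\rm LMM}}\to\frac{(2-\rho)^2}{4(1-\rho)}.$$
The limit is $1.125$ at $\rho=0.5$, $1.8$ at $\rho=0.8$ and $3.025$ at $\rho=0.9$. It is unbounded as $\rho\to1$.

## 7. Discussion

The robustness result of WWL extends to general cluster-level covariances, but not to participant-level correlation. When turnover differs between clusters, a robust procedure generally cannot recover all the precision of the correct mixed model. In the setting of Section 4, estimator (4) recovers as much as is possible.

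The lower bounds concern procedures that rely only on A1–A3 and a constant marginal effect. They use the fact that the effect may vary with population size and time while its average stays constant. Investigators who can rule out effect modification by population size, as Lyu and Wang (2026) assume, are not subject to them. Theorem 3 is a worst-case limit, and its proof gives slow convergence, so a particular trial should be assessed by computing (3). We have not derived the exact bound with unequal sample sizes, covariates or other treatment effect structures.

## Supplementary Material

### A. Regularity conditions

These conditions are used only in Theorem 1.

**R1.** The set $\mathcal K$ is compact. Each of its elements has $\Gamma$ positive semidefinite and $\Lambda$ positive definite.

**R2.** Every period has $E(n_{ij})>0$, and the covariates, if any, have a nonsingular covariance matrix.

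**R3.** Fourth moments are finite, and $(\hat\Gamma,\hat\Lambda)$ converges in probability to a constant.

The convergence in R3 holds if the expected log-likelihood has a unique maximizer.

### B. Proofs

We write $\mathbb P_I$ for the average over clusters.

#### B.1 Lemmas

**Lemma 1.** *Under A1–A3,*
$$E(Y\mid Z=z,S,N)=F\{\nu(N)+e(z,N)\},$$
*where $e_j(z,N)=0$ for $j<z$ and $E\{e_j(z,N)\}=\Delta_j(j-z+1)$ for $j\ge z$. The conditional mean of $X_k$ depends only on $N$. Moreover, $N$ is independent of $(Z,n_1,\dots,n_J)$.*

*Proof.* By A2 and A3, covariates and potential outcomes are independent of $(Z,S)$ given $N$. By A1, their conditional means do not depend on $k$. Take $\nu_j(N)=E\{Y_{jk}(0)\mid N\}$ and, for $j\ge z$, take $e_j(z,N)=E\{Y_{jk}(z)-Y_{jk}(0)\mid N\}$. The last claim follows from A2 and the second part of A3. ∎

**Lemma 2.** *A symmetric $J\times J$ matrix $M$ satisfies $\{M\tilde A(z)\}_j=0$ for all $z\le j$ if and only if it vanishes outside its $(J,J)$ entry.*

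*Proof.* The difference $\tilde A(l)-\tilde A(l+1)$ is the $l$th unit vector. The condition therefore gives $M_{jl}=0$ for $l<j$, so $M$ is diagonal. Taking $z=1$ gives $M_{jj}P(Z>j)=0$, and hence $M_{jj}=0$ for $j<J$. The converse holds because $\tilde A_J(z)=0$. ∎

In the setting of Section 4, let $\mathcal B$ be the linear space of mean shifts $b(z,s)=\nu(s)+e(z,s)\in\mathbb R^J$ such that
$$e_j(z,s)=0\quad(j<z),\qquad \sum_sp_se_j(z,s)=\theta\quad(j\ge z)$$
for some number $\theta$. This number is the linear functional $\theta(b)=\sum_sp_s\{b_1(1,s)-b_1(J,s)\}$. Equip $\mathcal B$ with the inner product whose squared norm is $\|b\|^2=E(b^\top K_sb)$.

**Lemma 3.** *Weights are admissible if and only if $E(W^\top b)=\theta(b)$ for all $b\in\mathcal B$. Furthermore,*
$$1/V^*(p)=\min\{\|b\|^2:\ b\in\mathcal B,\ \theta(b)=1\}.$$

*Proof.* The space $\mathcal B$ is spanned by three kinds of shifts: those of the form $\nu(s)$, those supported on one treated cell $(z,j)$ with $p$-mean zero, and $A(z)$. Requiring the identity for these gives (i), (ii) and (iii), respectively.

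For admissible $w$, the Cauchy–Schwarz inequality gives
$$\theta(b)^2=\{E(w^\top Fb)\}^2\le E(w^\top\Sigma_sw)\,\|b\|^2.\tag{6}$$
Let $b^*\in\mathcal B$ represent $\theta$ in the inner product, and put $w^*=\Sigma_s^{-1}Fb^*$. Its period totals are $K_sb^*$, so it is admissible. Also $E(w^{*\top}\Sigma_sw^*)=\|b^*\|^2=\theta(b^*)$. Thus $w^*$ and $b^*/\theta(b^*)$ give equality in (6). ∎

#### B.2 Proof of Theorem 1

*Part (a).* Let $D(Z)$ be the treatment design matrix, with one row per retained period, and let $\boldsymbol\Delta$ be the vector of true effects. Put $\tilde D=D(Z)-E\{D(Z)\}$ and $C=F\tilde D$. With $\mu_j=E\{Y_{jk}(0)\}$, let $Y^\circ=Y-F\mu-FD(Z)\boldsymbol\Delta$. Let $X^\circ$ be the covariate matrix centered at the population mean. After an affine change of coefficients, the model regresses $Y^\circ$ on $(F,C,X^\circ)$, and the coefficient $\hat t$ of $C$ is the error in estimating $\boldsymbol\Delta$.

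When $\Lambda$ is diagonal, $\Sigma_sF=F(\Gamma F^\top F+\Lambda)$. Hence $\Sigma_s^{-1}F=F(\Gamma F^\top F+\Lambda)^{-1}$, and the last factor depends on enrollment only through the sizes. Lemma 1 gives
$$E\{F^\top(Y^\circ,X^\circ)\mid Z,n_1,\dots,n_J\}=0.$$
Together with $E\tilde D=0$ and A2, this shows that, throughout $\mathcal K$,
$$E\{(F,C)^\top\Sigma_s^{-1}(Y^\circ,X^\circ)\}=0,\qquad E(C^\top\Sigma_s^{-1}F)=0.$$

The population Gram matrix is therefore block diagonal, and the population coefficient of $C$ is zero. The blocks are nonsingular by R2 and because $E(\tilde D^\top\tilde D)$ is nonsingular for each of the four structures. There are finitely many patterns, so the sample normal equations converge uniformly on $\mathcal K$. This proves consistency.

Next, the entries of $\mathbb P_I\{C^\top\Sigma_s^{-1}(Y^\circ,X^\circ,F)\}$ are linear combinations of finitely many mean-zero averages, obtained by grouping clusters by their sizes. The coefficients are continuous in $(\Gamma,\Lambda)$. Under R3 we may therefore replace all nuisance estimates in the normal equation for $\hat t$ by their limits:
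$$\hat t=\{E(C^\top\Sigma_s^{-1}C)\}^{-1}\,\mathbb P_I\{C^\top\Sigma_s^{-1}(Y^\circ-X^\circ\beta)\}+o_p(I^{-1/2}),$$
where $\beta$ is the limiting covariate coefficient. The central limit theorem gives asymptotic normality. Both factors of the sandwich converge by the law of large numbers. By block diagonality, its treatment block converges to the variance of this influence function.

*Part (b).* Choose $(\Gamma_0,\Lambda_0)\in\mathcal K$ with $\Lambda_0$ not diagonal. Let $N$ equal $n$ or $N'$ with probability $1/2$ each, and draw independent simple random samples of size $n$. At $(\Gamma_0,\Lambda_0)$, put
$$M=E(K_s\mid N=n)-E(K_s\mid N=N').$$
The first kind of cluster is a closed cohort. In the second, the probability of any repeated participant tends to zero as $N'\to\infty$. Hence
$$M\to(\Gamma_0+\Lambda_0/n)^{-1}-\{\Gamma_0+\operatorname{diag}(\Lambda_0)/n\}^{-1}.$$

The limit has the same rank as $\Lambda_0-\operatorname{diag}(\Lambda_0)$. That matrix is symmetric, nonzero and has trace zero, so its rank is at least two. Fix $N'$ large enough that $M$ has rank at least two. By Lemma 2, there are $z_0\le j_0$ with $\{M\tilde A(z_0)\}_{j_0}\ne0$.

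Generate the untreated outcomes of all $N$ individuals from the mean-zero Gaussian model $(\Gamma_0,\Lambda_0)$. Let treatment have no effect except under sequence $z_0$ in period $j_0$. There it adds $\epsilon$ if $N=n$ and $-\epsilon$ otherwise. Assumptions A1–A3 hold, and $\Delta_j(d)\equiv0$. The population generalized least squares coefficient of treatment is $\epsilon B(\Gamma,\Lambda)$ for a continuous function $B$, where
$$B(\Gamma_0,\Lambda_0)=\frac{\pi_{z_0}\{M\tilde A(z_0)\}_{j_0}}{2E(\tilde A^\top K_s\tilde A)}\ne0.$$

Choose an open neighborhood of $(\Gamma_0,\Lambda_0)$ in $\mathcal K$ on which $|B|$ is bounded away from zero. At $\epsilon=0$ the model is correct, and closed cohorts with $n\ge2$ identify both matrices. Thus $(\Gamma_0,\Lambda_0)$ uniquely maximizes the population profile likelihood.

By continuity and compactness, all maximizers lie in the chosen neighborhood for some fixed small $\epsilon>0$. Uniform convergence places $(\hat\Gamma,\hat\Lambda)$ there with probability tending to one. The estimator equals $\epsilon B(\hat\Gamma,\hat\Lambda)+o_p(1)$, so it stays away from $\Delta=0$. ∎

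#### B.3 Proof of Theorem 2

Let $b=\nu+e$ attain the minimum in Lemma 3. Assign a distinct population size $N(s)\ge nJ$ to each pattern. Draw $s\sim p$, and make enrollment a deterministic function of $N$ that produces $s$. Generate all potential outcomes from the Gaussian mixed model with effect $\Delta$. Then add $t\nu_j(s)$ to every $Y_{jk}(0)$, and add $tb_j(z,s)$ to every $Y_{jk}(z)$ with $1\le z\le j$.

Given $N$, individuals are identically distributed and enrollment is constant. The sample sizes are also constant. The resulting law $P_t$ therefore belongs to $\mathcal M(p)$, and its effect is $\Delta+t$. Given $(Z,s)$, it is a Gaussian shift of (2) by $tFb$. Its Fisher information per cluster is $\|b\|^2=1/V^*$.

*Part (a).* We use the van Trees inequality (Gill and Levit, 1995). For a smooth family with constant total information $\mathcal I$, and an absolutely continuous prior density $g$ vanishing at the ends of its interval, the Bayes squared error is at least $(\mathcal I+\int g'^2/g)^{-1}$. Take $g(t)=\delta^{-1}\cos^2\{\pi t/(2\delta)\}$ on $[-\delta,\delta]$, for which $\int g'^2/g=\pi^2/\delta^2$.

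*Part (b).* Apply the construction with $\Delta=\lambda/\sqrt I$, and let $Q_I^0$ be the member with $t=-\lambda/\sqrt I$. Given all $(Z_i,s_i)$, the log-likelihood ratio of the sample is $N(v_I/2,v_I)$ under $Q_I$ and $N(-v_I/2,v_I)$ under $Q_I^0$. Here
$$v_I=\lambda^2\,\mathbb P_I(b^\top K_sb)\to\lambda^2/V^*$$
in probability. The Neyman–Pearson lemma gives the bound.

*Part (c).* Put $r=Y-F\{\mu+A(Z)\Delta\}$, where $\mu_j=E\{Y_{jk}(0)\}$. By Lemma 1 and (i)–(iii), every admissible $w$ satisfies
$$E(w^\top r)=0,\qquad E(W)=0,\qquad E(W^\top A)=1.$$
With probability tending to one, all patterns in the support are observed, so $\hat w$ is admissible. Problem (3) is strictly convex with fixed linear constraints. Hence $\hat w$ converges in probability to an admissible $\bar w$. From (4),
$$\hat\Delta^*-\Delta=\mathbb P_I(\hat w^\top r)-(\mathbb P_I\hat W)^\top(\tilde\mu-\mu)-\{\mathbb P_I(\hat W^\top A)-1\}(\tilde\Delta-\Delta).$$

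Least squares is $\sqrt I$-consistent by Lemma 1, so the last two terms are $o_p(I^{-1/2})$. On the admissible set, $w\mapsto\mathbb P_I(w^\top r)$ equals $w\mapsto(\mathbb P_I-E)(w^\top r)$. This is a finite-dimensional linear map with coefficients of order $O_p(I^{-1/2})$. Consequently,
$$\hat\Delta^*-\Delta=\mathbb P_I(\bar w^\top r)+o_p(I^{-1/2}).$$
This gives asymptotic normality, and the law of large numbers gives consistency of the variance estimator.

Under (2) with consistent $\hat\Sigma_s$, the limit $\bar w$ solves (3), so the variance is $V^*$. The covariance of $\bar w^\top r$ with the score of any shift $b\in\mathcal B$ is $E(\bar W^\top b)=\theta(b)$. By Le Cam's third lemma (van der Vaart, 1998, Chapter 6), the estimation error has the same limit law under every $I^{-1/2}$ shift in $\mathcal B$. Both $Q_I$ and $Q_I^0$ are such shifts of (2) with $\Delta=0$. Thus the Wald test attains (b).

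*Part (d).* The shift $\tilde A$ has $\theta(\tilde A)=1$ and $\|\tilde A\|^2=1/V_{\rm LMM}$, which gives the inequality. By (6), equality holds exactly when $w=V_{\rm LMM}\Sigma_s^{-1}F\tilde A$ is admissible. These weights always satisfy (i) and (iii). Condition (ii) is equivalent to the stated condition, by Lemma 2 applied to each $K_s-K_{s'}$. ∎

#### B.4 Proof of Theorem 3

Both bounds in part (a) use the identity
$$\int_0^\infty\log^2(1+1/x)\,dx=\int_0^\infty\frac{r^2\,dr}{4\sinh^2(r/2)}=\frac{\pi^2}{3}.\tag{7}$$
The first equality follows from the substitution $r=\log(1+1/x)$. The second follows by integrating $r^2\sum_{k\ge1}ke^{-kr}$ term by term.

**Step 1: a random partition of exposure times.** We replace the dyadic blocks of Remark 1 by a random partition. This is the method of random paths for bounding electrical resistance (Lyons and Peres, 2016).

Fix $R>1$. Draw $r$ from the density
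$$g(r)=\frac{c_R\,r^2}{4\sinh^2(r/2)},\qquad 1/R\le r\le R.$$
By (7), the normalizing constant satisfies $c_R\to3/\pi^2$ as $R\to\infty$. Independently draw $\eta$ uniformly on $[0,1]$, and set $x_l=e^{r(l+\eta)}$ for $l\in\mathbb Z$.

For integers $0\le a<a'$, let $f(a,a')$ be the probability that $\lfloor x_l\rfloor=a$ and $\lfloor x_{l+1}\rfloor=a'$ for some $l$. The selected intervals $(a,a']$ partition the positive integers, so
$$\sum_{a<d\le a'}f(a,a')=1\qquad(d\ge1).\tag{8}$$

The pairs $(x_l,x_{l+1})$ have intensity
$$\varphi(x,y)=\frac{g(r)}{rxy}=\frac{c_R\,r}{(y-x)^2},\qquad r=\log(y/x)\in[1/R,R],$$
and intensity zero elsewhere. At most one $l$ produces a given pair $a<a'$. Therefore $f(a,a')$ is the integral of $\varphi$ over the unit square $[a,a+1)\times[a',a'+1)$.

Where $\varphi>0$ in that square, we have $y-x\ge x/R$, and so
$$a'-a\le y-x+1\le(y-x)(1+R/x).$$
A change of variable gives $\int\varphi(x,y)^2(y-x)^2dy=c_R/x$. An interval with $a=0$ has length at most $e^R$. Applying Jensen's inequality on each square with $a\ge1$, we obtain
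$$\sum_{a<J}\sum_{a'>a}f(a,a')^2(a'-a)^2\le e^{2R}+c_R\int_1^J(1+R/x)^2\frac{dx}{x}=c_R\log J+O_R(1).\tag{9}$$
Every interval contributing to this sum has length at most $m_*=\lceil e^RJ\rceil$.

**Step 2: the lower bound in (a).** Let $H_*=\sum_{m\le m_*}1/m$. Give a cluster the type $(m,u)$, where $1\le m\le m_*$ and $0\le u<m$, with probability
$$q_m=\frac1{m^2H_*}.$$
These probabilities sum to one. A cluster of this type replaces all $n$ participants after each period congruent to $u$ modulo $m$.

Fix $z$. The exposure interval $(a,a']$ corresponds to periods $z+a,\dots,z+a'-1$. These form one cohort's stay in the type with $m=a'-a$ and $u\equiv z+a-1\pmod m$. For each $a<J$ with $f(a,a')>0$, give that type the effect $f(a,a')/q_m$ during this stay, truncated at period $J$. Set all other effects to zero. Within a type, these stays are disjoint. No effect precedes period $z$, and by (8) the average effect in every treated period is one.

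Let $G$ be the matrix of participant indicators. A shift that is constant on each stay has the form $Gv$, where $v$ has one entry per participant. Since $\Sigma_s\succeq\omega^2GG^\top$,
$$(Gv)^\top\Sigma_s^{-1}Gv\le|v|^2/\omega^2.$$

Different types can give the same pattern, and we average their shifts conditionally on the pattern. This preserves the average effect and, by convexity, does not increase the norm. The result is a shift $b\in\mathcal B$ with $\theta(b)=1$. By (9),
$$\|b\|^2\le\frac n{\omega^2}\sum_{a<J}\sum_{a'>a}\frac{f(a,a')^2}{q_{a'-a}}\le\{c_R+o(1)\}\frac{n\log^2J}{\omega^2}.\tag{10}$$
Apply Lemma 3, let $J\to\infty$, and then let $R\to\infty$. This proves the lower bound. The allocation probabilities were not used.

**Step 3: admissible weights for all patterns.** For large $J$, define
$$T=\lceil\log^3J\rceil,\qquad U=\lfloor J/\log^9J\rfloor,\qquad J_0=\lfloor J-J/\log J\rfloor.$$
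Put $h(d)=1/d$ for $T^2\le d\le U$, and $h(d)=0$ for all other integers. Then
$$H=\sum_dh(d)\sim\log J,\qquad \sum_dh(d)^2\le2/T^2.$$

Let $\bar Y_j$ be the cluster-period mean. Define $\zeta_z=\sum_jh(j-z+1)\bar Y_j$ for $z\le J_0$, and $\zeta_z=0$ otherwise. No $\zeta_z$ involves period $J$.

We adjust $\zeta_z$ for earlier outcomes, an idea used for staggered rollouts by Roth and Sant'Anna (2023). Fix a pattern $s$. Let $E_j$ denote conditional expectation given periods $1,\dots,j$ under $Y\sim N(0,\Sigma_s)$. It maps linear functions of $Y$ to linear functions of those periods. Put
$$G_j=\sum_{z\le j}(E_j-E_{j-1})\zeta_z,$$
and define weights through the linear identity
$$w(z,s)^\top Y=\frac{J}{J_0H}\Big\{\zeta_z-E_{z-1}\zeta_z-\sum_{j<z}\frac{G_j}{J-j}\Big\}.\tag{11}$$

The sum of the braces over $z$ is $\sum_z(\zeta_z-E_{z-1}\zeta_z)-\sum_{j<J}G_j$, which is zero by telescoping. This gives (i). Only $\zeta_z$ involves periods $j\ge z$, which gives (ii). The leading factor gives (iii).

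Let $v_z=E(\zeta_z-E_{z-1}\zeta_z)^2$. The $G_j$ are martingale differences, and so are uncorrelated. Each has at most $U$ nonzero summands, and $G_j=0$ for $j\ge J_0+U$. By the Cauchy–Schwarz inequality,
$$\frac1J\sum_zE\Big(\sum_{j<z}\frac{G_j}{J-j}\Big)^2=\frac1J\sum_{j<J}\frac{EG_j^2}{J-j}\le\frac{U}{J-J_0-U}\cdot\frac1J\sum_zv_z.$$
The first factor on the right tends to zero. Hence, uniformly in $s$,
$$\frac1J\sum_zw(z,s)^\top\Sigma_sw(z,s)\le\frac{1+o(1)}{\log^2J}\cdot\frac1J\sum_{z\le J_0}v_z.\tag{12}$$

**Step 4: the upper bound in (a).** It remains to bound the prediction errors $v_z$. All bounds in this step are uniform in $s$. For $z\le J_0$, let $u_k(z)$ be the sum of $h(j-z+1)$ over the visits $j$ of participant $k$. Then $\sum_ku_k(z)=nH$, and
$$\zeta_z=\frac1n\sum_ku_k(z)(\alpha+\xi_k)+\text{an error of variance }O(T^{-2}).$$

Call participant $k$ *established at $z$* if at least $T$ of their visits precede period $z$. The average of those outcomes predicts $\alpha+\xi_k$ with mean squared error $O(1/T)$. We claim that, for all but at most $nT^2U$ values of $z$,
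$$\sqrt{v_z}\le O(H/\sqrt T)+\frac\omega n\Big\{\sum_{k\text{ not established at }z}u_k(z)^2\Big\}^{1/2}.\tag{13}$$

First suppose that at least $nT$ participants appear before period $z$. Their first visits occupy at least $T$ periods, so there are $T$ earlier outcomes from distinct participants and distinct periods. Their average predicts $\alpha$ with mean squared error $O(1/T)$. Use this predictor for participants who are not established, and use individual averages for those who are. The triangle inequality and the independence of the $\xi_k$ give (13).

Now suppose that fewer than $nT$ participants appear before $z$. Order participants by their first visits. Mark a period if it contains one of the first $T$ visits of one of the first $nT$ participants. At most $nT^2$ periods are marked, so at most $nT^2U$ windows $[z,z+U-1]$ contain a mark.

Consider a window with no mark. It contains no participant beyond the first $nT$, since otherwise it would also contain the first visit of participant number $nT$. It contains none of the first $T$ visits of the remaining participants either. Everyone observed in the window is therefore established at $z$, and (13) holds again.

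For the exceptional $z$ we have $v_z=O(H^2)$. Their total contribution to $J^{-1}\sum_zv_z$ is $O(T^2UH^2/J)=o(1)$. Also $H/\sqrt T\to0$.

Finally, consider a participant with visits $j_1<\dots<j_m$. Write $u_k=u_k'+u_k''$, where $u_k'$ collects the first $T$ visits. Minkowski's inequality gives
$$\Big\{\sum_zu_k'(z)^2\Big\}^{1/2}\le\min(m,T)\frac{\sqrt2}{T}\le\sqrt{2m/T}.$$

If $m\le T$, then $u_k''=0$. If $m>T$ and the participant is not established at $z$, then $x=j_T-z+1\ge1$. Visit $j_{T+l}$ has exposure time at least $x+l$, so
$$u_k''(z)\le\sum_{l=1}^m\frac1{x+l}\le\log(1+m/x).$$
By (7) and monotonicity, $\sum_{x\ge1}\log^2(1+m/x)\le m\pi^2/3$. It follows that
$$\sum_{z:\ k\text{ not established at }z}u_k(z)^2\le m\big(\pi/\sqrt3+\sqrt{2/T}\big)^2.$$

The visit counts $m$ sum to $nJ$. Combining this with (13) and Minkowski's inequality yields
$$\frac1J\sum_zv_z\le\frac{\pi^2\omega^2}{3n}+o(1).$$
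Substitution in (12) completes part (a).

**Step 5: part (b).** Let $\Pi=\mathbf I-\mathbf 1\mathbf 1^\top/J$. Under equal allocation,
$$E|\tilde A|^2=\frac{J^2-1}{6J},\qquad E(\tilde A^\top\Pi\tilde A)=\frac{J^2-1}{12J}.\tag{14}$$
Every pattern has $K_s\preceq(n/\sigma^2)\mathbf I$, so $V_{\rm LMM}\ge6\sigma^2/(nJ)$. Together with part (a), this gives the upper bound.

For the lower bound, mix the scheme of Step 2, with $R=2$, equally with the cross-sectional pattern. Double the shifts of the original types, and give the added clusters no shift. This doubles the bound (10), so $V^*$ is still at least a constant multiple of $1/\log^2J$. The cross-sectional pattern has
$$K_s\succeq\Pi/\{\kappa^2+(\omega^2+\sigma^2)/n\}.$$
By (14), the mixed scheme has $V_{\rm LMM}=O(1/J)$.

**Step 6: part (c).** By the expansion in Section B.2, each of the three estimators has asymptotic variance $E\{W^\top\operatorname{Cov}(\bar Y\mid Z,s)W\}$, where
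$$W=\frac{M\tilde A}{E(\tilde A^\top M\tilde A)},\qquad M=\Pi+\phi\,\mathbf 1\mathbf 1^\top/J$$
for some $\phi\in[0,1]$. Since $M^2\preceq M$ and $M\succeq\Pi$, equation (14) gives $E|W|^2=O(1/J)$. The conditional covariance of $\bar Y$ has trace $O(J)$. The variance is therefore $O(1)$ for every scheme.

Now let every cluster replace its cohort once, after period $J/2$. Let $v$ equal $1$ in the first half of the trial and $-1$ in the second. The participant effects alone contribute at least $\omega^2E(W^\top v)^2/(2n)$ to the variance.

We have $Mv=v$ and $A(z)^\top v=-\min(z-1,J-z+1)$. Thus $E(\tilde A^\top v)^2\sim J^2/48$. Since $E(\tilde A^\top M\tilde A)\le J/6$, the variance is at least $\{3/8+o(1)\}\omega^2/n$, uniformly in $\phi$. ∎
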